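\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sphere}{\mathbb{S}^2}
\DeclareMathOperator{\sinc}{sinc}

\title{Normalized Integral Formulas for Clebsch-Gordan Tensor Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heyraud, Weller-Davies and Tilly showed that one integral of vector signals on the sphere reproduces every path of the Clebsch-Gordan Tensor Product up to a non-zero factor. This factor depends jointly on the three degrees, so it cannot be divided out once the paths have been summed under the integral. We give integral formulas in which the factor is within $\eps$ of $1$ on all paths of degree at most $L$ simultaneously. For $L$ large in terms of $\eps$, we prove that $\Theta(\log L\,\log(1/\eps))$ Vector Signal Tensor Products are necessary and sufficient, whereas exact normalization requires $\Omega(L)$. As a result, a Clebsch-Gordan layer with factorized weights can be evaluated to inverse polynomial accuracy, with exact equivariance, in $L^2\log^{\mathcal O(1)}L$ arithmetic operations. We also show that signals of bounded spin achieve a logarithmic count only with weights of size at least $\exp(L^{1/4-o(1)})$. Finally, we overcome this obstruction with a formula that uses $\mathcal O_\eps(\log L)$ products of signals of higher spin and has polynomially bounded weights.
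\end{abstract}

\section{Introduction}

In an $\mathrm{SO}(3)$-equivariant neural network, features interact through the Clebsch-Gordan Tensor Product (CGTP). For features of degree at most $L$ there are of order $L^3$ coupling paths $(l_1,l_2)\to l_3$. Each path carries an orthonormal set of coefficients, so all paths enter a layer on the same scale. Evaluating them one by one costs $\mathcal O(L^5)$ operations.

Integral formulas lower this cost by summing over the degrees before multiplying. Luo et al.~\cite{luo} introduced the Gaunt Tensor Product (GTP), which multiplies two scalar signals on the sphere. Xie et al.~\cite{xie25} pointed out that the GTP misses the antisymmetric paths, and later recovered them with the Vector Signal Tensor Product (VSTP)~\cite{xie26}. Heyraud, Weller-Davies and Tilly~\cite{hwt} then proved that a single VSTP reaches every path. Their main theorem states that on each path the CGTP equals an explicit integral times a number $\Gamma^{l_3}_{l_1,l_2}\ne0$.

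However, $\Gamma^{l_3}_{l_1,l_2}$ can only be applied while the paths are kept apart, and the speed-up comes from merging them. The fast algorithm therefore computes a reweighted product, in which even paths of equal parity and comparable degrees are scaled differently by factors of order $L^{1/4}$. The authors of~\cite{hwt} proposed to compensate with a low-rank approximation of $\Gamma$, and reported numerical fits of rank one and two for $L<20$. To our knowledge, no approximation guarantee or lower bound has been proved for this problem.

In this paper we strengthen the conclusion of their theorem from a non-zero factor to a factor $1\pm\eps$, and we determine what this costs. Theorem~\ref{thm:upper} gives a normalized formula made of $\mathcal O(\log L\,\log(1/\eps))+\mathcal O_\eps(1)$ VSTPs. Theorem~\ref{thm:lower} shows that the leading term is optimal in both parameters. In particular, no fixed rank works for all $L$. Theorem~\ref{thm:precision} shows that vector signals need very large weights to attain this count. Theorem~\ref{thm:stable} gives a different formula, with spins up to $\sqrt L$, that keeps a logarithmic count and has weights of polynomial size.

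\section{Background}

We recall the constructions that we build on and fix notation. We use the complex spherical harmonics $Y^l_m$ and the conventions of~\cite{vmk}. Throughout, $L\ge2$ and $0<\eps\le1/2$. The positive constants $c,C$, and those implied by $\mathcal O$ and $\asymp$, are absolute unless a subscript shows a dependence.

\subsection{Clebsch-Gordan Tensor Products}

A \emph{path} is a triple of non-negative integers with $|l_1-l_2|\le l_3\le l_1+l_2$. It is \emph{even} or \emph{odd} according to the parity of $J=l_1+l_2+l_3$. Let $\mathcal P_L$ be the set of paths with all $l_i\le L$. For features $h_1=\bigoplus_{l\le L}h_1^l$ and $h_2=\bigoplus_{l\le L}h_2^l$, put
\begin{equation}\label{eq:cgtp}
(h_1^{l_1}\otimes h_2^{l_2})^{l_3m_3}=\ii^{\,l_1+l_2-l_3}\sum_{m_1,m_2}C^{l_3m_3}_{l_1m_1,l_2m_2}\,h_1^{l_1m_1}h_2^{l_2m_2}.
\end{equation}
The phase makes the product real in the basis of real harmonics.

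A function of the path has \emph{rank} at most $R$ if it is a sum of $R$ products $a(l_1)b(l_2)c(l_3)$. Rank is subadditive and submultiplicative. The phase in~\eqref{eq:cgtp} has rank one, so omitting it changes none of the counts below.

\subsection{Gaunt and Vector Signal Tensor Products}

A feature $h$ and a sequence of weights $a(l)$ define the signal $F_{ah}=\sum_{l,m}a(l)h^{lm}Y^l_m$. For two signals $F,F'$ let
\begin{equation}\label{eq:vstp}
\mathcal I(F,F')^{lm}=\int_{\sphere}(F\hat r+\hat r\times\nabla F)\cdot(F'\hat r+\nabla F')\,\overline{Y^l_m}\,\dd\mu
=\int_{\sphere}\big(FF'+\{F,F'\}\big)\overline{Y^l_m}\,\dd\mu ,
\end{equation}
where $\mu$ is the area measure and $\{F,F'\}=(\nabla F\times\nabla F')\cdot\hat r$. The product $FF'$ is the GTP and contributes only on even paths. The bracket contributes only on odd paths. Theorem~2 of~\cite{hwt} states that for each path there is $\Gamma=\Gamma^{l_3}_{l_1,l_2}\neq0$ with
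\begin{equation}\label{eq:hwt}
(h_1^{l_1}\otimes h_2^{l_2})^{l_3m_3}=\Gamma\;\mathcal I\big(F_{h_1^{l_1}},F_{h_2^{l_2}}\big)^{l_3m_3}.
\end{equation}

A \emph{VSTP formula with $R$ channels} is a sum of $R$ such integrals with degree-wise weights $a_k,b_k,c_k$. By~\eqref{eq:hwt},
\begin{equation}\label{eq:formula}
\sum_{k=1}^Rc_k(l_3)\,\mathcal I(F_{a_kh_1},F_{b_kh_2})^{l_3m_3}
=\sum_{l_1,l_2}M(l_1,l_2,l_3)\,(h_1^{l_1}\otimes h_2^{l_2})^{l_3m_3},
\end{equation}
where $M=\Gamma^{-1}\sum_ka_k(l_1)b_k(l_2)c_k(l_3)$. We call $M$ the \emph{multiplier} of the formula. The formula is exactly equivariant for any weights, and our aim is to make $M$ close to $1$.

\subsection{Spin-Weighted Tensor Products}

One can also multiply signals of integer spin weights $s$ and $s'$ and project on the harmonics of spin weight $s+s'$, as in Liang et al.~\cite{liang}. Up to a rank-one factor, which we absorb in the weights, this gives the CGTP times the $3j$ symbol
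\[
\tau_{s,s'}=\begin{pmatrix}l_1&l_2&l_3\\ s&s'&-s-s'\end{pmatrix}.
\]
A \emph{spin-weighted formula with $R$ channels} therefore has the multiplier
\begin{equation}\label{eq:spin}
M=\sum_{k=1}^Ra_k(l_1)b_k(l_2)c_k(l_3)\,\tau_{s_k,s_k'},
\end{equation}
where the weights may be complex. The \emph{spin} of the $k$-th channel is $S_k=\max(|s_k|,|s_k'|,|s_k+s_k'|)$, and the \emph{total spin} is $\Sigma=\sum_kS_k$.

Products of tensor-valued signals~\cite{xie26} take this form when written in a moving frame. In particular, a VSTP formula with $R$ channels is a spin-weighted formula with $3R$ channels and $\Sigma=2R$ (Lemma~\ref{lem:spin}).

\subsection{Other related works}

Bochkarev et al.~\cite{boch} found the bracket formula independently and gave an $\mathcal O(L^3)$ grid algorithm. They parameterize the product of the path weights and the normalization factor directly as a low-rank tensor. Li et al.~\cite{li} use a factorized evaluation of the same kind for spherical forecasting. Our results determine the rank that such algorithms need in order to reproduce the CGTP itself.

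The integrals of the bracket against a third harmonic have long been known in closed form; see James~\cite{james} and the history in~\cite{dowker}. Proposition~\ref{prop:closed} below is a rewriting of these formulas.

Several of our tools also have precedents. Smith and Zaldarriaga~\cite{sz} separate the variables of a bispectrum with a Laplace integral, and approximation by short exponential sums is a standard technique~\cite{bm}. Townsend, Webb and Olver~\cite{two} use low-rank approximations of ratios of Gamma functions in fast polynomial transforms. Lower bounds for separable approximations of $1/(x+y)$ are proved in~\cite{osel}, and square roots of primes are used to bound ranks in~\cite{fawzi}. Approximations of $|x|^\beta$ by trigonometric sums occur in the study of helices~\cite{tal}. The recurrence for $3j$ symbols and its semiclassical analysis go back to Schulten and Gordon~\cite{sg}.

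\section{Integral Formula for Normalized Tensor Products}\label{sec:main}

Our first result removes the factor $\Gamma$ from~\eqref{eq:hwt}, to any prescribed accuracy.

\begin{theorem}\label{thm:upper}
There is a VSTP formula~\eqref{eq:formula} with real weights such that $|M-1|\le\eps$ on every path of $\mathcal P_L$, and whose number of channels satisfies
\begin{equation}\label{eq:upper}
R\le\min\Big\{\,C\log L\,\log\tfrac1\eps+C_\eps\,,\ \ C\big(\log L\,\log\tfrac1\eps\big)^4\Big\}.
\end{equation}
\end{theorem}
\begin{proof}\renewcommand\qedsymbol{}
This is proved in Appendix~\ref{app:upper}.
\end{proof}

The construction has a geometric description. Consider the triangle with sides $\lambda_i=l_i+\frac12$, and the four factors in Heron's formula for its area,
\[
x_0=\lambda_1+\lambda_2+\lambda_3,\qquad x_k=x_0-2\lambda_k\quad(k=1,2,3).
\]
On a path these lie in $\{\frac12,\frac32,\dots\}$. Writing $z!$ for Euler's Gamma function at $z+1$, define
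\[
\rho(x)=\frac{(x/2-1/4)!}{(x/2-3/4)!},\qquad A=\rho(x_0)\rho(x_1)\rho(x_2)\rho(x_3).
\]
Since $\rho(x)\sim\sqrt{x/2}$, the number $A$ is comparable to the area of the triangle.

\begin{proposition}\label{prop:closed}
We have $\Gamma=\pi(\lambda_1\lambda_2)^{-1/2}(2A)^{1/2}$ on even paths, and $\Gamma=\pi(\lambda_1\lambda_2)^{-1/2}(2A)^{-1/2}$ on odd paths.
\end{proposition}

A short derivation is given in Appendix~\ref{app:closed}. Each function $e^{-tx_k}$ has rank one, so approximating the four factors by exponential sums gives the second bound in~\eqref{eq:upper}. For the first bound we replace the product by a \emph{sum} of three terms, one for each way in which the triangle can flatten. The remainder extends continuously to a compactification of the set of all paths, and can be approximated with a rank that does not depend on $L$.

Our second result shows that this count cannot be improved. It uses only the odd paths and covers signals of any spin.

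\begin{theorem}\label{thm:lower}
Let $M$ be the multiplier of a spin-weighted formula of total spin $\Sigma$, restricted to the odd paths of $\mathcal P_L$.
\begin{enumerate}
\item[(a)] If $K^{-1}\le|M|\le K$, then $\Sigma\ge c\log L/\log(2K)$.
\item[(b)] If $|M-1|\le\eps$ and $L\ge\eps^{-4}$, then $\Sigma\ge c\log L\,\log(1/\eps)$.
\item[(c)] If $M=1$, then $\Sigma\ge cL$.
\end{enumerate}
\end{theorem}
\begin{proof}\renewcommand\qedsymbol{}
This is proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}
Let $R(L,\eps)$ be the least number of channels of a VSTP formula with $|M-1|\le\eps$ on $\mathcal P_L$. There are absolute constants $c,C$ such that, for every $\eps$ and all $L\ge L_0(\eps)$,
\[
c\log L\,\log(1/\eps)\le R(L,\eps)\le C\log L\,\log(1/\eps).
\]
\end{corollary}
\begin{proof}
Take $L_0\ge\max(\eps^{-4},e^{C_\eps})$. Apply Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower}(b) with $\Sigma=2R$.
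\end{proof}

Part (a) also decides whether the fits of~\cite{hwt} extend beyond the tested range $L<20$. An approximation of rank $R$ to the antisymmetric normalization is off by a factor of at least $\frac12L^{c/R}$ on some path of $\mathcal P_L$. Thus no fixed rank gives even the right order of magnitude for all $L$. This holds for any choice of signs of the Clebsch-Gordan coefficients.

\section{Accuracy-Runtime Tradeoff of Normalized Tensor Products}\label{sec:runtime}

Consider the Clebsch-Gordan layer
\[
h_3^{l_3}=\sum_{l_1,l_2\le L}w(l_1,l_2,l_3)\,(h_1^{l_1}\otimes h_2^{l_2})^{l_3},\qquad l_3\le L.
\]
Simulating it with~\eqref{eq:hwt} takes one VSTP for each pair $(l_1,l_2)$, hence $\mathcal O(L^4\log^2L)$ operations~\cite{xie26}. That method is exact and allows any $w$, but it gains nothing when $w$ is factorized, because $w\Gamma$ is not. Theorem~\ref{thm:upper} restores the gain.

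\begin{corollary}\label{cor:runtime}
Suppose that $w$ has rank $r$. There are weights $\tilde w$ with $|\tilde w-w|\le\eps|w|$ on $\mathcal P_L$ whose layer can be evaluated, after precomputation, in $\mathcal O(r\,R(L,\eps)\,L^2\log^2L)$ arithmetic operations. This is $\mathcal O_\eps(rL^2\log^3L)$ for fixed $\eps$, and $rL^2\log^{\mathcal O(1)}L$ when $1/\eps$ is polynomial in $L$.
\end{corollary}
\begin{proof}
Take $\tilde w=wM$, where $M$ is the multiplier of a formula with $R(L,\eps)$ channels. Then $\tilde w\Gamma$ has rank at most $rR(L,\eps)$, so the layer is a VSTP formula with that many channels. The Cartesian components of the signals in~\eqref{eq:vstp} have degree at most $L+1$. A channel therefore needs a bounded number of spherical harmonic transforms of bandwidth $\mathcal O(L)$, and each costs $\mathcal O(L^2\log^2L)$ operations~\cite{healy}.
\end{proof}

The input has $2(L+1)^2$ entries, so for the unweighted layer $w=1$ the exponent $2$ is optimal. The lower bound of order $L^4$ in~\cite{xie26} concerns a different task, in which every path is output separately.

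\section{Size of the Weights}\label{sec:weights}

Corollary~\ref{cor:runtime} counts exact operations. The rank-one factors of $e^{-tx_k}$ can be exponentially large, which matters in finite precision. With bounded spin, very large weights are unavoidable.

\begin{theorem}\label{thm:precision}
Suppose that a spin-weighted formula has $R$ channels of spin at most $S$, that its weights have modulus at most $H$, where $H\ge1$, and that $\frac12\le|M|\le2$ on the odd paths of $\mathcal P_L$. Then
\[
R\log(HL)\ge c_S\,L^{1/4}.
\]
\end{theorem}
\begin{proof}\renewcommand\qedsymbol{}
This is proved in Appendix~\ref{app:precision}.
\end{proof}

In particular, a normalized VSTP formula with polylogarithmically many channels has weights of size at least $\exp(L^{1/4-o(1)})$. The difficulty comes from nearly flat triangles. If $\vartheta$ is the exterior angle between the sides $\lambda_1$ and $\lambda_2$, the bracket carries a small factor $\sin\vartheta$. With spin weights $(s,-s)$ this factor becomes approximately $\sin(s\vartheta)$, so each scale of $\vartheta$ can be handled by its own spin. This leads to our last result.

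\begin{theorem}\label{thm:stable}
There is a spin-weighted formula with $|M-1|\le\eps$ on $\mathcal P_L$ that has at most $C_\eps\log L$ channels, each of spin at most $\sqrt L$, and whose weights have modulus at most $L^{C_\eps}$.
\end{theorem}
\begin{proof}\renewcommand\qedsymbol{}
This is proved in Appendix~\ref{app:stable}.
\end{proof}

On a product of a Gauss-Legendre grid and a uniform grid, a channel of any spin is evaluated by separation of variables in $\mathcal O(L^3)$ operations. This computation has a bounded number of stages of sums and products. For inputs of norm at most one, all its values are bounded by $L^{\mathcal O_\eps(1)}$, and so is the amplification of rounding errors. Hence the formula of Theorem~\ref{thm:stable} can be evaluated to inverse polynomial absolute error with $\mathcal O_\eps(L^3\log L)$ operations on numbers of $\mathcal O_\eps(\log L)$ bits.

\section{Conclusion}

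The integral formula of~\cite{hwt} can be made to reproduce all paths of the CGTP together, with their standard normalization, to any relative accuracy $\eps$. For large $L$, the number of VSTPs this takes is of exact order $\log L\,\log(1/\eps)$. Keeping the count logarithmic with weights of polynomial size requires signals whose spin grows with $L$, and spin $\sqrt L$ is enough.

These results are asymptotic. We have not estimated the constants $C_\eps$, which come from compactness arguments, and we make no claim about timings at the degrees used in current models. Theorem~\ref{thm:lower} bounds the total spin, so it remains open whether large spins allow $o(\log L)$ channels.

\appendix
\section{Appendix}

We write $n_k=J-2l_k=x_k-\frac12$ and $\omega_k=l_k(l_k+1)$ for $k=1,2,3$, and $\hat L_\pm$ for the ladder operators. Note that $x_0=x_1+x_2+x_3$, and that $x_i+x_j=2\lambda_k$ when $\{i,j,k\}=\{1,2,3\}$. On an odd path, all $n_k$ are odd and all $l_k\ge1$.

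\subsection{Closed Form of the Normalization}\label{app:closed}

We prove Proposition~\ref{prop:closed}. The definition of $\rho$ gives
\begin{equation}\label{eq:rho}
\rho(x)\rho(x+1)=\frac{2x+1}4,\qquad
\rho(n+\tfrac12)=\frac{n!!}{(n-1)!!}\times\begin{cases}1/\sqrt\pi,&n\text{ even},\\ \sqrt\pi/2,&n\text{ odd}.\end{cases}
\end{equation}
We use three standard formulas~\cite[Chapters 5 and 8]{vmk}:
\begin{gather*}
\int_{\sphere}Y^{l_1}_{m_1}Y^{l_2}_{m_2}\overline{Y^{l_3}_{m_3}}\,\dd\mu=\sqrt{\frac{\lambda_1\lambda_2}{\pi(2l_3+1)}}\;C^{l_30}_{l_10,l_20}\,C^{l_3m_3}_{l_1m_1,l_2m_2},\\
\frac{C^{l_30}_{l_10,l_20}}{\sqrt{2l_3+1}}=\ii^{\,n_3}\Bigg[\frac{\prod_k\binom{n_k}{n_k/2}}{(J+1)\binom J{J/2}}\Bigg]^{1/2}\ \ (J\text{ even}),\qquad
C^{l_3l_3}_{l_1l_1,\,l_2\,l_3-l_1}=\bigg[\frac{(2l_1)!\,(2l_3+1)!}{(J+1)!\,n_2!}\bigg]^{1/2}.
\end{gather*}
By~\eqref{eq:rho}, the bracket in the second formula equals $1/(2\pi A)$. This proves the even case.

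Now take an odd path, and let primes refer to the even path $(l_1-1,l_2,l_3)$. In Cartesian coordinates, $\{x+\ii y,F\}=-\ii\hat L_+F$ and $Y^l_l=-\sqrt{(2l+1)/(2l)}\,(x+\ii y)Y^{l-1}_{l-1}$. The Leibniz rule gives, for $m=l_3-l_1$,
\[
\{Y^{l_1}_{l_1},Y^{l_2}_m\}=\ii\sqrt{l_1\lambda_1\,n_3(n_1+1)}\;Y^{l_1-1}_{l_1-1}\,Y^{l_2}_{m+1}.
\]
Project both sides on $Y^{l_3}_{l_3}$ and use the third formula. The factor $\ii$ is absorbed by the phase in~\eqref{eq:cgtp}, and we obtain
\[
\frac1\Gamma=\frac12\sqrt{\frac{\lambda_1}{\lambda_1-1}}\,\sqrt{(J+1)(n_1+1)n_2n_3}\;\frac1{\Gamma'}.
\]
By~\eqref{eq:rho} we have $(J+1)(n_1+1)n_2n_3=16AA'$. Inserting the value of $\Gamma'$ gives $\Gamma^{-1}=\pi^{-1}\sqrt{2\lambda_1\lambda_2A}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We treat the two parities in parallel, setting
\[
f(x)=\rho(x)^{-1/2},\ \ \beta=\tfrac14\ \ \text{(odd case)},\qquad
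f(x)=\rho(x)^{1/2}/x,\ \ \beta=\tfrac34\ \ \text{(even case)}.
\]
Let $\Phi=\prod_{k=0}^3f(x_k)$ and $\Delta=x_0x_1x_2x_3$. By Proposition~\ref{prop:closed}, up to constant factors,
\begin{equation}\label{eq:reduce}
\Gamma=(\lambda_1\lambda_2)^{-1/2}\,\Phi\ \text{ on odd paths},\qquad
\Gamma=(\lambda_1\lambda_2)^{-1/2}\,\Delta\Phi\ \text{ on even paths}.
\end{equation}
The polynomial $\Delta$ and the parity indicators $(1\pm(-1)^J)/2$ have bounded rank. It therefore suffices to approximate $\Phi$ on $\mathcal P_L$ with relative error $\mathcal O(\eps)$ and with the rank in~\eqref{eq:upper}, and then to rescale $\eps$.

By Stirling's formula, $\rho(x)=\sqrt{x/2}\,(1+\mathcal O(1/x))$. Hence $\psi(x)=x^\beta f(x)$ extends to a positive continuous function on $(0,\infty]$. The integral formula for the digamma function gives
\[
(\log\rho)'(x)=\int_0^\infty\frac{e^{-xt}}{2\cosh(t/2)}\,\dd t .
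\]
So in both cases $-f'/f$ is the Laplace transform of a function with values in $[0,1]$. In particular,
\begin{equation}\label{eq:logder}
0\le-f'(x)/f(x)\le1/x .
\end{equation}
Differentiating $-f'=(-f'/f)f$ repeatedly shows that $f$ is completely monotone. By Bernstein's theorem, $f(x)=\int_{[0,\infty)}e^{-tx}\,\dd\gamma(t)$ for all $x>0$, where $\gamma$ is a positive measure.

\begin{lemma}\label{lem:exp}
For $X\ge2$ there is a real linear combination of $\mathcal O(\log X\,\log(1/\eps))$ real exponentials $e^{-tx}$ that differs from $f(x)$ by at most $\eps f(x)$ at all $x\in\{\frac12,\frac32,\dots\}$ with $x\le X$.
\end{lemma}
\begin{proof}
Let $q=\lceil\log_2(C/\eps)\rceil$. If $q\ge X$, interpolate $f$ exactly at these $\mathcal O(q)$ points by solving a Vandermonde system.

Otherwise, cover $[0,2q]$ by $[0,1/X]$ and $\mathcal O(\log X)$ consecutive intervals $(T,2T]$. On each interval, replace $t\mapsto e^{-tx}$ by its interpolating polynomial at $q$ Chebyshev nodes. Beyond the last interval, replace it by zero. On $(T,2T]$ the error is at most
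\[
\frac{2(Tx/4)^q}{q!}\,e^{-Tx}\le2^{1-q}e^{-Tx/2}\le2^{1-q}e^{-tx/4}.
\]
The final bound also holds on $[0,1/X]$, where the error is at most $2\cdot4^{-q}$ and $tx\le1$. It holds for $t\ge2q$ as well, since then $e^{-3tx/4}\le2^{-q}$. Integrating against $\gamma$ gives a combination of the exponentials at the nodes, with error at most $2^{1-q}f(x/4)\le\eps f(x)$.
\end{proof}

Applying the lemma to the four factors of $\Phi$, with $X=3L+2$, proves the second bound in~\eqref{eq:upper}.

For the first bound, attach to each path the bounded coordinates $1/\lambda_i$ and $x_i/(x_i+x_j)$, for distinct $i,j\in\{1,2,3\}$. They determine the path, and they are Laurent polynomials in $\lambda_1,\lambda_2,\lambda_3$. Call a sequence of paths \emph{convergent} if its coordinates converge. Along such a sequence, each $\lambda_i$ converges in $[\frac12,\infty]$ and each $x_i/x_j$ converges in $[0,\infty]$.

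Call a real function on the set of all paths \emph{regular} if it has a finite limit along every convergent sequence. A regular function extends continuously to the closure of the set of coordinate vectors, which is compact. The Weierstrass theorem then gives the following.

\begin{lemma}\label{lem:weier}
A regular function is within $\eps$ of a real Laurent polynomial in $\lambda_1,\lambda_2,\lambda_3$, uniformly on the set of all paths.
\end{lemma}

This polynomial has finite rank and does not depend on $L$. The next lemma isolates the part of $\Phi$ that is not regular.

\begin{lemma}\label{lem:split}
Let $B=\prod_{i=1}^3f(2\lambda_i)$ and $W=\sum_{i=1}^3\lambda_i^{-\beta}$, and define $E$ by
\begin{equation}\label{eq:split}
\Phi=B\,\big(f(x_1)+f(x_2)+f(x_3)+WE\big).
\end{equation}
Then $E$ is regular. Moreover, $BW\le C\Phi$ and $Bf(x_k)\le C\Phi$ for $k=1,2,3$.
\end{lemma}
\begin{proof}
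The functions $\Phi,B,W,E$ are symmetric in the three degrees. We have $\Phi=BQf(x_3)$, where
\[
Q=\frac{f(x_1+x_2+x_3)}{f(x_1+x_2)}\,\frac{f(x_1)}{f(x_1+x_3)}\,\frac{f(x_2)}{f(x_2+x_3)},\qquad
|\log Q|\le\frac{x_3}{x_1+x_2}+\frac{x_3}{x_1}+\frac{x_3}{x_2},
\]
by~\eqref{eq:logder}. If $x_3$ is the smallest of $x_1,x_2,x_3$, then $Q\asymp1$ and all $\lambda_i\ge x_3$. The stated inequalities follow, because $f(x)\asymp x^{-\beta}$ for $x\ge\frac12$.

Now take a convergent sequence. After relabelling, $x_3/x_2$ and $x_2/x_1$ have limits in $[0,1]$. The ratios $x_0/(2\lambda_3)$, $x_1/(2\lambda_2)$ and $x_2/(2\lambda_1)$ then have positive finite limits. Hence $x_0,x_1,x_2$ converge in $[\frac12,\infty]$, and $Q$ converges by continuity of $\psi$. Write
\[
(\lambda_1^\beta W)\,E=(Q-1)\Big(\frac{\lambda_1}{x_3}\Big)^\beta\psi(x_3)-\Big(\frac{\lambda_1}{x_1}\Big)^\beta\psi(x_1)-\Big(\frac{\lambda_1}{x_2}\Big)^\beta\psi(x_2).
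\]
The factor $\lambda_1^\beta W$ has a limit in $[1,3]$, and the last two terms converge. If $\lim x_3/x_2>0$, then $x_3$ converges in $[\frac12,\infty]$, so the first term converges too. If $x_3/x_2\to0$, then $Q-1=\mathcal O(x_3/x_2)$ and $\lambda_1\asymp x_2$. The first term is then $\mathcal O((x_3/x_2)^{1-\beta})$, which tends to zero.
\end{proof}

In~\eqref{eq:split}, replace each $f(x_k)$ using Lemma~\ref{lem:exp}, and replace $E$ using Lemma~\ref{lem:weier}. By Lemma~\ref{lem:split}, the total error is $\mathcal O(\eps)\Phi$. Since $B$ has rank one and $W$ has rank at most three, the result has rank at most $C\log L\,\log(1/\eps)+C_\eps$. \qed

\subsection{Spin-Weighted Channels}\label{app:spin}

Call a product $a(l_1)b(l_2)c(l_3)$ \emph{tame} if each factor grows at most polynomially in its argument.

\begin{lemma}\label{lem:spin}
(i) There are tame functions $t_0,t_1$ such that $\Gamma^{-1}=t_0\tau_{0,0}+t_1(\tau_{1,-1}-\tau_{-1,1})$. On even paths $\Gamma\tau_{0,0}$ and its reciprocal are tame, and on odd paths $\Gamma\tau_{1,-1}$ and its reciprocal are tame.

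(ii) Fix a channel $(s,s')$ of spin $S$. On odd paths, $\Gamma\tau_{s,s'}$ is a tame function times a polynomial in $\omega_1,\omega_2,\omega_3$ of degree at most $S-1$. It vanishes if $S=0$.
\end{lemma}
\begin{proof}
Let $\tau$ be the trilinear form on harmonics of degrees $l_1,l_2,l_3$ whose coefficients are the $3j$ symbols. It has norm one and spans the invariant forms. Recall that $\tau_{-s,-s'}=(-1)^J\tau_{s,s'}$.

(i) Averaging a trilinear form over $\mathrm{SO}(3)$ projects it orthogonally on $\tau$. Apply this to the values of $FF'F''$ and $\{F,F'\}F''$ at the north pole. There, only $Y^l_0$ has a non-zero value, namely $\sqrt{(2l+1)/(4\pi)}$. Only $Y^l_{\pm1}$ has a non-zero gradient, equal to that of $\mp d_l(x\pm\ii y)$, where $d_l=\frac12\sqrt{l(l+1)(2l+1)/(4\pi)}$. The two averages are therefore rank-one multiples of $\tau_{0,0}\,\tau$ and $(\tau_{1,-1}-\tau_{-1,1})\,\tau$. Converting $\tau$ to Clebsch-Gordan coefficients gives the identity, with $t_0=\sqrt{\lambda_1\lambda_2/\pi}$ and $t_1=\frac12\sqrt{\omega_1\omega_2\lambda_1\lambda_2/\pi}$ up to rank-one phases. The other claims follow by parity.

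(ii) For $t\ge0$ put $v_{\pm t}=\hat L_\pm^tY^l_0$. This equals $\sqrt{(l+t)!/(l-t)!}\;Y^l_{\pm t}$ for $t\le l$, and is zero otherwise. For $t\ge1$ we have $\hat L_\mp v_{\pm t}=(l(l+1)-t(t-1))\,v_{\pm(t-1)}$.

Let $I_t=\tau(v_t,v_{-t},v_0)$. By invariance, the Casimir operator can be moved from the third argument to the first two. For $t\geq1$ this gives
\begin{equation}\label{eq:rec}
I_{t+1}+\alpha_t^2I_{t-1}=(\omega_3-\omega_1-\omega_2+2t^2)\,I_t,\qquad
\alpha_t^2=\prod_{i=1,2}\big(\omega_i-t(t-1)\big).
\end{equation}
On odd paths $I_0=0$ and $I_{-t}=-I_t$. By induction, $I_t$ is $I_1$ times a polynomial in the $\omega_i$ of degree at most $|t|-1$.

In $\tau(v_s,v_{s'},v_{-s-s'})$, move the $|s+s'|$ ladder operators from the third argument to the first two. Give $v_t$ the weight $|t|$ and each $\omega_i$ the weight $2$. A ladder operator raises the weight by at most one, and $|s|+|s'|+|s+s'|=2S$. We thus obtain $\sum_tp_t(\omega_1,\omega_2)I_t$ with $\deg p_t\le S-|t|$. This is $I_1$ times a polynomial of degree at most $S-1$. Finally, divide by the normalizations of the three vectors, using the factor zero when a spin weight exceeds its degree in modulus, and apply (i).
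\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $f=\rho^{-1/2}$. A polynomial of degree less than $S$ in $\omega_2$ defines a matrix of rank at most $S$. Hence, by Lemma~\ref{lem:spin}(ii) and~\eqref{eq:reduce}, for fixed $l_1$ the function $M\Phi$ agrees on odd paths with a matrix in $(l_2,l_3)$ of rank at most $\Sigma$. The path $(1,1,1)$ shows that $\Sigma\ge1$, so we may assume that $L$ is large.

Let $N=\lfloor L/3\rfloor$. For integers $|u|,|v|\le N/4$ with $u+v\ge0$, the triple $(N,\,N+2u,\,2N-1-2v)$ is an odd path of $\mathcal P_L$. It has
\[
x_0=4N+\tfrac12+2(u-v),\quad x_1=2N-\tfrac12+2(u-v),\quad x_2=2N-\tfrac12-2(u+v),\quad x_3=2(u+v)+\tfrac32 .
\]
Divide $M\Phi$ by $f(4N)f(2N)^2$ and use~\eqref{eq:logder}. We get a matrix $Z$ of rank at most $\Sigma$ such that
\begin{equation}\label{eq:slice}
Z_{uv}=M\cdot f\big(2u+2v+\tfrac32\big)\,e^{\mathcal O((1+|u|+|v|)/N)}\qquad(u+v\ge0).
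\end{equation}

\paragraph{Part (a).} Let $b\ge2$ be an integer. Keep the rows $u=b^i$ and the columns $v=b^j$ in $[1,N/4]$, and scale them by $u^{1/8}$ and $v^{1/8}$. By~\eqref{eq:slice}, the modulus of the entry $(i,j)$ is then within a factor $CK$ of $b^{-|i-j|/8}$. Take $b=\lceil(C_1K)^{16}\rceil$ with $C_1$ large. The matrix is strictly diagonally dominant, hence invertible, and so $\Sigma\ge\log(N/4)/\log b$.

\paragraph{Part (b).} By (a) with $K=2$, we may assume that $\eps$ is below any fixed absolute constant. Let $\eta=8\pi/\log(1/\eps)\le1$. Keep the rows and columns with indices $\lceil e^{j\eta}/\eps\rceil$, where $j\ge0$ and $e^{j\eta}\le\eps^2N$. Since $L\ge\eps^{-4}$, there are at least $c\,\eta^{-1}\log L$ values of $j$. All the indices lie in $[1/\eps,2\eps N]$. By~\eqref{eq:slice}, after scaling rows and columns, the entries are
\[
\kappa\big((i-j)\eta\big)\,(1+\mathcal O(\eps)),\qquad\kappa(t)=\big(2\cosh(t/2)\big)^{-1/4}.
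\]
Substituting $y=e^t$ identifies the Fourier transform of $\kappa$ with a Beta integral, and Stirling's formula gives
\[
\hat\kappa(\xi)=\mathrm B\big(\tfrac18+\ii\xi,\tfrac18-\ii\xi\big)\ge c\,e^{-4|\xi|}.
\]
By Poisson summation, for $|\theta|\le\pi$,
\[
\sum_{j\in\mathbb Z}\kappa(j\eta)e^{-\ii j\theta}=\frac1\eta\sum_{n\in\mathbb Z}\hat\kappa\Big(\frac{\theta+2\pi n}\eta\Big)\ge\frac c\eta\,e^{-4\pi/\eta}=\frac{c\sqrt\eps}\eta .
\]
So all eigenvalues of the symmetric Toeplitz matrix $\kappa((i-j)\eta)$ are at least $c\sqrt\eps/\eta$. The perturbation has absolute row and column sums $\mathcal O(\eps/\eta)$, and hence operator norm $\mathcal O(\eps/\eta)$. For small $\eps$ the perturbed matrix is invertible, which gives $\Sigma\ge c\,\eta^{-1}\log L$.

\paragraph{Part (c).} Choose a prime $q\in(L/2,L]$ and put $a=\lfloor q/3\rfloor$. For $0\le u,v\le q/100$, consider the odd paths $(a,\,a+2u,\,q-2a-2v)$. They satisfy $0<n_k<q$ and $J=q+2(u-v)<2q-1$. By~\eqref{eq:rho},
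\[
\frac A\pi=\frac18\,\frac{(J+1)!!}{J!!}\prod_{k=1}^3\frac{n_k!!}{(n_k-1)!!}.
\]
The exponent of $q$ in this rational number is $-1$ if $u\ge v$, and $0$ otherwise.

If $M=1$, the matrix $G_{uv}=(A/\pi)^{-1/2}$ has rank at most $\Sigma$. Let $\sigma$ be the automorphism of $\mathbb Q(\sqrt2,\sqrt3,\sqrt5,\dots)$ that negates $\sqrt q$ and fixes the square roots of all other primes. Field automorphisms preserve rank, so $G-\sigma(G)$ has rank at most $2\Sigma$. This matrix is triangular with non-zero diagonal. Hence $2\Sigma\ge q/100$. \qed

\subsection{Proof of Theorem~\ref{thm:precision}}\label{app:precision}

We may assume that $L$ is large and that $R\le L$. By Lemma~\ref{lem:spin}(ii), the entries in~\eqref{eq:slice} can be written $Z_{uv}=U_u\cdot V_v$. Here $U_u,V_v\in\mathbb C^{r}$ with $r=RS$, and their entries have modulus at most $H'=(HL)^{C_S}$.

Let $d=C_1m^3$, where $C_1$ is a large integer and $m\asymp L^{1/4}$ is an integer with $md\le N/4$. Put $z_{ij}=U_{id}\cdot V_{-jd}$ for $0\le j\le i<m$. By~\eqref{eq:slice},
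\[
|z_{jj}|\ge c_1,\qquad\sum_{i>j}|z_{ij}|\le C\sum_{n=1}^m(nd)^{-1/4}\le C'm^{3/4}d^{-1/4}\le c_1/2 .
\]
Take a non-zero vector $e\in\{-1,0,1\}^m$, and let $j$ be its first non-zero index. Then $|(\sum_ie_iU_{id})\cdot V_{-jd}|\ge c_1/2$.

It follows that the $2^m$ subset sums of the vectors $U_{id}$ are at mutual distance at least $c_1/(2rH')$ in the maximum norm. They lie in a polydisc of radius $mH'$. Comparing volumes gives $2^m\le(CmrH'^2)^{2r}$, and therefore $m\le C_SR\log(HL)$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

On odd paths let $\phi_s=\tau_{s,-s}/\tau_{1,-1}$, so that $\phi_0=0$ and $\phi_1=1$. Call a function on the paths of $\mathcal P_L$ of one parity \emph{short} if it is a sum of $\mathcal O_\eps(\log L)$ terms $a(l_1)b(l_2)c(l_3)\phi$, with $|a|,|b|,|c|\le L^{\mathcal O_\eps(1)}$. In the even case we require $\phi=1$. In the odd case we require $\phi=\phi_s$ with $1\le s\le\sqrt L$, up to a permutation of the three degrees.

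Short functions remain short when multiplied by $B$, by $W$, or by a Laurent polynomial in the $\lambda_i$ that depends only on $\eps$. Moreover, a short function times $\Gamma^{-1}(1\pm(-1)^J)/2$, with the sign of its parity, is the multiplier of a formula of the required size. This follows from Lemma~\ref{lem:spin}(i), since permuting the degrees leaves $A$ unchanged and permuting the columns of a $3j$ symbol changes at most its sign.

By~\eqref{eq:reduce}, it suffices to approximate $\Delta\Phi$ on even paths, and $\Phi$ on odd paths, by short functions with relative error $\mathcal O(\eps)$. We use~\eqref{eq:split} and treat $E$ by Lemma~\ref{lem:weier}. By symmetry and Lemma~\ref{lem:split}, two tasks remain:
\begin{itemize}
\item on even paths, to approximate $x_3f(x_3)=\rho(x_3)^{1/2}$ with relative error $\mathcal O(\eps)$;
\item on odd paths, to approximate $f(x_3)$ with error $\mathcal O(\eps)(f(x_3)+W)$.
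\end{itemize}

\paragraph{Even paths.} Let $\frac12\le x\le X=3L+2$. The integral $\int_0^\infty t^{-5/4}(1-\cos tx)\,\dd t$ is a positive constant times $x^{1/4}$. Restricting it to $\eps/X\le t\le\eps^{-4}$ changes it by $\mathcal O(\eps x^{1/4})$. Inside the cosine, round $t$ down to an integer power of $1+\eps^4$. This causes a further error of at most
\[
\int_0^\infty t^{-5/4}\min(2,\eps^4tx)\,\dd t=\mathcal O(\eps x^{1/4}).
\]
Thus $(x/2)^{1/4}$ is approximated by a trigonometric sum with $\mathcal O_\eps(\log L)$ terms and polynomially bounded coefficients.

The difference $\rho(x)^{1/2}-(x/2)^{1/4}$ is bounded. Let $P=\lceil\eps^{-4}\rceil$, and replace this difference by the $P$-periodic function on $\frac12+\mathbb Z$ that agrees with it on $(0,P)$. This is a trigonometric sum with $P$ terms. The error is zero for $x<P$, and it is $\mathcal O(1)=\mathcal O(\eps x^{1/4})$ for $x>P$. Since $e^{\ii tx_3}$ has rank one with factors of modulus one, the even case is proved.

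\paragraph{Odd paths, step 1: a single spin.} Put $\lambda=\min(\lambda_1,\lambda_2)$, $\nu=1/\lambda_1+1/\lambda_2$ and $y=\nu x_3\in(0,4)$. Define $\vartheta\in(0,\pi)$ by $\lambda_3^2=\lambda_1^2+\lambda_2^2+2\lambda_1\lambda_2\cos\vartheta$. Then
\begin{equation}\label{eq:angle}
\sin^2\frac\vartheta2=\frac y2\Big(1-\frac{x_3}{2(\lambda_1+\lambda_2)}\Big),\qquad\text{so}\qquad\vartheta^2\asymp y,\qquad\vartheta^2=2y\,(1+\mathcal O(y)).
\end{equation}
Let $c_0$ be a small absolute constant. For integers $s\ge1$, set $D_s=s^{-1}\cos^2(\vartheta/2)\,\phi_s$ if $s^2\le c_0\lambda$, and $D_s=0$ otherwise. This is $\phi_s$ times a function of bounded rank, and it vanishes on $\mathcal P_L$ if $s>\sqrt L$. Write $\chi=\frac\vartheta2\cot\frac\vartheta2\in(0,1)$ and $\sinc t=t^{-1}\sin t$. We claim that
\begin{equation}\label{eq:sinc}
|D_s|\le C\min\Big(1,\frac1{s\vartheta}\Big),\qquad
|D_s-\chi\sinc(s\vartheta)|\le C(\nu s^2)^2\min\Big(1,\frac1{s\vartheta}\Big).
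\end{equation}

If $s^2>c_0\lambda$, then $\nu s^2>c_0$ and the claim is immediate. Otherwise, use $I_t=\alpha_1\cdots\alpha_t\,\tau_{t,-t}$ to rewrite~\eqref{eq:rec} as
\[
\alpha_{t+1}\phi_{t+1}+\alpha_t\phi_{t-1}=\big(2\lambda_1\lambda_2\cos\vartheta+\tfrac14+2t^2\big)\phi_t\qquad(1\le t<s).
\]
Since $\alpha_t=\lambda_1\lambda_2(1+\mathcal O(t^2/\lambda^2))$, this reads $\phi_{t+1}-2\cos\vartheta\,\phi_t+\phi_{t-1}=r_t$, with $|r_t|\le C(s/\lambda)^2(|\phi_t|+|\phi_{t-1}|)$.

Let $u_t=\sin(t\vartheta)/\sin\vartheta$. Then $\phi_t=u_t+\sum_{j=1}^{t-1}u_{t-j}r_j$, and $|u_t|\le\min(s,1/\sin\vartheta)$ for $t\le s$. Hence
\[
\max_{t\le s}|\phi_t-u_t|\le Cs^4\lambda^{-2}\max_{t\le s}|\phi_t| .
\]
For small $c_0$ the factor $Cs^4\lambda^{-2}$ is at most $\frac12$, so $\max_{t\le s}|\phi_t|\le2\min(s,1/\sin\vartheta)$. Multiplying by $s^{-1}\cos^2(\vartheta/2)$ and using $\cos^2(\vartheta/2)/\sin\vartheta=\chi/\vartheta$ proves~\eqref{eq:sinc}.

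\paragraph{Step 2: summing over the spins.} Let $0<\eta\le1$. For real $s\ge1$, let $\bar s$ be the largest number of the form $\lfloor e^{j\eta}\rfloor$, with $j\ge0$ an integer, that does not exceed $s$. Then $\bar s\asymp s$ and $0\le s-\bar s\le\eta s+1$. Define
\[
T_1=\frac1{\sqrt\pi}\Big(\frac{\lambda_3}{\lambda_1\lambda_2}\Big)^{1/4}\int_1^\infty\bar s^{-1/2}\,e^{-\nu\bar s^2/\eps}\,D_{\bar s}\,\dd s .
\]
Only $\mathcal O(\eta^{-1}\log L)$ values of $\bar s$ contribute, and each Gaussian factor has rank one. So $T_1$ is short, provided that $\eta$ depends only on $\eps$.

We have $\lambda_3/(\lambda_1\lambda_2)\le\nu$, and by~\eqref{eq:angle},
\[
\nu^{1/4}\int_0^\infty s^{-1/2}\min\Big(1,\frac1{s\vartheta}\Big)\dd s=4\nu^{1/4}\vartheta^{-1/2}\asymp f(x_3).
\]
By~\eqref{eq:sinc}, it follows that $|T_1|\le Cf(x_3)$. Also $(\nu\bar s^2)^2e^{-\nu\bar s^2/\eps}\le C\eps^2$, so replacing $D_{\bar s}$ by $\chi\sinc(\bar s\vartheta)$ changes $T_1$ by $\mathcal O(\eps)f(x_3)$. After this replacement and the substitution $t=s\vartheta$, $\bar t=\bar s\vartheta$, the integral becomes
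\[
\chi\,\vartheta^{-1/2}\int_\vartheta^\infty g_z(\bar t)\,\dd t,\qquad g_z(t)=t^{-3/2}e^{-zt^2}\sin t,\qquad z=\frac\nu{\eps\vartheta^2}.
\]

The functions $g_z$, $z\ge0$, are equicontinuous on compact subsets of $(0,\infty)$, and they are dominated by the integrable function $t^{-1/2}\min(1,1/t)$. Furthermore, $\bar t\asymp t$ and $|\bar t-t|\le\eta t+\vartheta$. Therefore, as $\eta,\vartheta\to0$, the last integral differs from $\Psi(z)=\int_0^\infty g_z(t)\,\dd t$ by $o(1)$, uniformly in $z$.

By dominated convergence, $\Psi$ is continuous on $[0,\infty]$, with $\Psi(0)=\sqrt{2\pi}$. It is thus bounded, and uniformly continuous as a function of $\log z$. As $y\to0$, we have
\[
\chi=1+\mathcal O(y),\qquad\frac{\lambda_3}{\lambda_1\lambda_2}=\nu\,(1+\mathcal O(y)),\qquad\frac\nu{\vartheta^2}=\frac{1+\mathcal O(y)}{2x_3}.
\]
Consequently there are $\eta,\delta>0$, depending only on $\eps$, such that
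\begin{equation}\label{eq:T1}
T_1=f(x_3)-e(x_3)+\mathcal O(\eps)f(x_3)\quad\text{if }y\le\delta,\qquad\text{where}\quad
e(x)=f(x)-\frac{\Psi(1/(2\eps x))}{\sqrt\pi\,(2x)^{1/4}}.
\end{equation}

\paragraph{Step 3: small values of $x_3$.} We have $|e|\le Cf$ on $[\frac12,\infty)$. Since $f(x)\sim(x/2)^{-1/4}$, the ratio $e(x)/f(x)$ tends to zero as $x\to\infty$. Choose $X_0=X_0(\eps)\ge1$ such that $|e(x)|\le\eps f(x)$ for $x>X_0$. Put $\xi=\min(c_0,\eps/X_0)$, and decrease $\delta$ so that $\delta\le\xi/2$. Fix an integer $P>\max(X_0,\eps^{-4}\xi^{-2})$.

Let $\tilde e$ be the $P$-periodic function on $\frac12+\mathbb Z$ that equals $e$ on $(0,X_0]$ and vanishes on $(X_0,P)$. Let $s_*$ be the largest element of $\{1,2,4,\dots\}$ with $s_*^2\le\xi\lambda$, and set
\[
T_2=\tilde e(x_3)\,D_{s_*},
\]
with $T_2=0$ if $\xi\lambda<1$. The condition that $s_*$ takes a given value is a difference of two rank-one indicators. There are $\mathcal O(\log L)$ values, and $\tilde e$ is a trigonometric sum with $P$ terms, so $T_2$ is short. Since $s_*^2\vartheta^2\asymp\xi x_3$, the first bound in~\eqref{eq:sinc} gives
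\begin{equation}\label{eq:T2}
|T_2|\le C(\xi x_3)^{-1/2}.
\end{equation}

Suppose that $y\le\delta$. Then $\lambda\ge x_3/y\ge1/\xi$, so $s_*$ exists. We check that $T_2=e(x_3)+\mathcal O(\eps)f(x_3)$.
\begin{itemize}
\item If $x_3\le X_0$, then $s_*^2\vartheta^2$ and $\nu s_*^2$ are $\mathcal O(\eps)$. Hence $D_{s_*}=1+\mathcal O(\eps)$ by~\eqref{eq:sinc}.
\item If $X_0<x_3<P$, then $T_2=0$ and $|e(x_3)|\le\eps f(x_3)$.
\item If $x_3>P$, then again $|e(x_3)|\le\eps f(x_3)$, and $|T_2|\le C\eps f(x_3)$ by~\eqref{eq:T2}.
\end{itemize}
Let $T=T_1+T_2$. By~\eqref{eq:T1}, we have $T=(1+\mathcal O(\eps))f(x_3)$ when $y\le\delta$. By~\eqref{eq:T2} and the bound on $T_1$, we have $|T|\le K_\eps f(x_3)$ on all odd paths.

\paragraph{Step 4: patching.} Let $\zeta:[0,4]\to[0,1]$ be continuous, equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,4]$. Let $\tilde\zeta$ be a polynomial within $\eps/K_\eps$ of $\zeta$. Since $y$ is a Laurent polynomial in the $\lambda_i$, the function $\tilde\zeta(y)T$ is short. It equals $\zeta(y)f(x_3)+\mathcal O(\eps)f(x_3)$.

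The remaining part is $(1-\zeta(y))f(x_3)=WE'$, where
\[
E'=\frac{(1-\zeta(y))\,\psi(x_3)}{\sum_i(x_3/\lambda_i)^{1/4}}.
\]
We check that $E'$ is regular. Along a convergent sequence, $y$ converges. If its limit is zero, then $E'$ is eventually zero. Otherwise $x_3/\lambda_1$ or $x_3/\lambda_2$ has a positive finite limit. Then $x_3$ converges in $[\frac12,\infty]$ and the denominator converges in $(0,\infty]$, so $E'$ has a finite limit.

Lemma~\ref{lem:weier} now approximates $WE'$ by a short function with error at most $\eps W$. This completes the odd case. Adding the formulas for the two parities and rescaling $\eps$ proves the theorem. \qed

\end{document}
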